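\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\DC}{\mathcal{D}}
\newcommand{\NC}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of Optimal Power Scheduling under DoS Attack for a Fixed Certainty Equivalence Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sensor that reports to a controller over a jammed channel must balance transmission energy against regulation error. Wang, Gao and Hirche characterized the optimal power scheduler for a linear Gaussian plant under a denial-of-service (DoS) attack whose energy is bounded, i.i.d.\ and known at both ends. We give an elementary proof of their finite- and infinite-horizon scheduling theorems. As in their analysis, the controller is fixed to the certainty equivalence law with a linear estimator, and the infinite horizon requires a stability condition on the channel. The minimization in the Bellman equation is a one-variable problem, which we solve by taking one derivative. A single induction on a quadratic bound then yields the Bellman equation, an optimal stationary scheduler and the upper bound on the cost, in which we restore an omitted initial-state term. No existence theorem for Markov decision processes and no measurable selection theorem is used. The scheduler and the controller are each optimal against the other; joint optimality over all pairs is not claimed.
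\end{abstract}

\section{Introduction}\label{sec:intro}

When a feedback loop is closed over a wireless link, reliability is bought with energy. A packet sent at higher power is more likely to arrive, but it drains the battery of the sensor. A denial-of-service (DoS) attacker raises this price by adding interference to the channel \cite{li}. The sensor should therefore adapt its power both to the interference and to the current error of the remote estimate.

Such adaptation is usually studied as a Markov decision process (MDP). For fading channels, \cite{gatsis} separates control from power management by restricting the information structure, while \cite{ren} treats remote estimation through an average-cost MDP on beliefs. For DoS attacks and discounted costs, Wang, Gao and Hirche \cite{wang} fix the certainty equivalence controller and derive the optimal scheduler. Their main result, \cite[Theorem~2]{wang}, gives an optimal stationary scheduler on the infinite horizon and an upper bound on its cost.

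The difficulty is that the state space is continuous and the stage cost is unbounded. The proof in \cite{wang} passes this difficulty to the general theory of \cite{hl}; a similar route is taken for a related model in \cite{dutta}. It has to check lower semicontinuity and inf-compactness of the cost, weak continuity of the kernel, lower semicontinuity of the action sets, and the existence of a policy of finite cost. For the last condition and for the cost bound, it computes the mean square error at every time and sums a double series.

In this work, those steps are replaced by two observations. First, a packet is either lost or received, so the future enters the current decision through one real number. The best decision is an explicit continuous function of that number (Lemma~\ref{lem:scalar}). This settles both the measurability of the policy and the exchange of limit and minimum. Second, the Bellman operator preserves a quadratic upper bound, averaged over the attack (Proposition~\ref{prop:mdp}). That bound keeps value iteration finite, and it is also the performance bound to be proved. Apart from basic integration theory and linear algebra, the only result we quote is the solvability of the algebraic Riccati equation. No lemma of \cite{wang} is used, and the noise need not have a density.

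Several ingredients are classical. Value iteration from zero for nonnegative costs goes back to \cite{strauch,bertsekas}, and completion of squares is as in \cite{astrom}. Writing the decision as a tradeoff between power and a penalty for packet loss appears in \cite{gatsis} and \cite[Theorem~1]{wang}. The Lyapunov equation is that of \cite{wang}, of a type familiar from \cite{sinopoli}. The use of symmetry and of input-independent errors is standard in event-triggered control \cite{molin,soleymani}. Our contribution is the short route through these ingredients.

We prove optimality among all causal schedulers for the fixed controller, which covers every comparison made in the proofs of the two theorems in \cite{wang} (Remark~\ref{rem:scope}). A different question is whether an asymmetric scheduler with a re-tuned estimator can do better. It is studied for related models in \cite{ren,chakravorty,soleymani,etcibasi}, and we do not address it. Two formulas of \cite{wang} need small corrections, which are given in Remarks~\ref{rem:finite} and~\ref{rem:bound}.

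Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:finite} and~\ref{sec:infinite} prove the finite- and infinite-horizon theorems. Section~\ref{sec:example} works out an example, and Section~\ref{sec:conclusion} concludes.

\textbf{Notations}. For a positive semi-definite matrix $S\succeq0$ we write $\|x\|_S^2=x^\top Sx$. The spectral radius of $A$ is $\rho(A)$, and $x_{0:k}=(x_0,\dots,x_k)$. The standard normal density is $\varphi$, and $Q_f(s)=\int_s^\infty\varphi$. The symbol $\Eb_a$ means expectation over the attack energy alone. All policies are Borel maps.

\section{Preliminaries}\label{sec:prelim}

\subsection{System model}
The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$ and $(A,B)$ controllable. The vectors $x_0\sim\NC(\bar x_0,X_0)$ and $w_k\sim\NC(0,W)$, $k\ge0$, are independent. Both covariances may be singular.

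\subsection{Network model}
\begin{assumption}\label{ass:attack}
The attack energies $a_k$ are i.i.d.\ with a law $\DC_a$ on $\SC=[0,a_{\max}]$, and are independent of $x_0$ and the process noise.
\end{assumption}

A packet sent with power $p$ under attack energy $a$ is lost with probability $q=2Q_f(\sqrt{\alpha p/(a+\sigma^2)})$, where $\alpha,\sigma^2>0$. We take $q$ as the decision variable, so that the power is
\[
p(q,a)=\frac{a+\sigma^2}{\alpha}\,\big(Q_f^{-1}(q/2)\big)^2 .
\]
Let $q_m(a)$ be the loss probability at power $p_{\max}$. The decision lies in $\QC(a)=[\ell(a),1]$, and we allow two choices of $\ell$. The choice $\ell\equiv q_m(0)$ gives the set $\QC$ used in the theorems of \cite{wang}. The choice $\ell=q_m$ enforces $p\le p_{\max}$ at every attack level. The same proofs apply to both.

Set $\delta_k=1$ (reception) if $\eta_k>q_k$ and $\delta_k=0$ otherwise. Here the $\eta_k$ are i.i.d.\ uniform on $[0,1]$, independent of the initial state, the noise and the attack. With a delay of one step, the controller obtains $z_{k+1}=x_k$ if $\delta_k=1$ and $z_{k+1}=\emptyset$ otherwise. The information sets of the controller and the scheduler are
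\[
\IC_k^c=\{z_{1:k},\delta_{0:k-1},a_{0:k}\},\quad
\IC_k^p=\{x_{0:k},\delta_{0:k-1},a_{0:k}\}.
\]
A control law $f$ chooses $u_k$ from $\IC_k^c$. A scheduler $\pi$ chooses $q_k\in\QC(a_k)$ from $\IC_k^p$ and spends $p_k=p(q_k,a_k)$. The set of all schedulers is $\Pi$. Note that $(\eta_k,w_k,a_{k+1})$ is independent of $\IC_k^p$.

The remote estimator starts at $\hat x_0=\bar x_0$ and is updated by
\begin{equation}\label{eq:estimator}
\hat x_{k+1}=A\big(\delta_kx_k+(1-\delta_k)\hat x_k\big)+Bu_k .
\end{equation}
The scheduler can reproduce it, since $\IC_k^p$ determines $\IC_k^c$. For every $f$ and $\pi$, the error $e_k=x_k-\hat x_k$ satisfies
\begin{equation}\label{eq:error}
e_{k+1}=(1-\delta_k)Ae_k+w_k .
\end{equation}

Let $\lambda>0$, $Q,Q_N\succeq0$ and $R\succ0$, with $(A,Q^{1/2})$ detectable. Put $c_k=\|x_k\|_Q^2+\|u_k\|_R^2+\lambda p_k$. In both problems below, $f^*$ is the certainty equivalence controller, which is specified in the corresponding section.

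\begin{problem}\label{prob:finite}
(Finite horizon) For $\gamma\in(0,1]$, minimize $\Psi(f^*,\pi)$ over $\pi\in\Pi$, where
\[
\Psi(f,\pi)=\Eb\Big[\sum_{k=0}^{T-1}\gamma^kc_k+\gamma^T\|x_T\|_{Q_N}^2\Big].
\]
\end{problem}

\begin{problem}\label{prob:infinite}
(Infinite horizon) For $\gamma\in(0,1)$, minimize $\hat\Psi(f^*,\pi)$ over $\pi\in\Pi$, where $\hat\Psi(f,\pi)=\Eb\sum_{k\ge0}\gamma^kc_k$.
\end{problem}

We consider only square-integrable inputs, since all others have infinite cost.

\section{Finite-horizon case}\label{sec:finite}

\subsection{Optimal control}
Starting from $P_T=Q_N$ and $\Sigma_T=0$, define
\begin{align*}
\Lambda_k&=R+\gamma B^\top P_{k+1}B, & L_k&=\gamma\Lambda_k^{-1}B^\top P_{k+1}A,\\
\Sigma_k&=L_k^\top\Lambda_kL_k, & P_k&=Q+\gamma A^\top P_{k+1}A-\Sigma_k .
\end{align*}
The controller $f^*$ is $u_k=-L_k\hat x_k$, with $\hat x_k$ given by \eqref{eq:estimator}. Its inputs are square-integrable under every scheduler. Expanding both sides shows that
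\begin{multline*}
\|x\|_Q^2+\|u\|_R^2+\gamma\|Ax+Bu\|_{P_{k+1}}^2\\
=\|x\|_{P_k}^2+\|u+L_kx\|_{\Lambda_k}^2 .
\end{multline*}
Multiplying by $\gamma^k$ and summing along \eqref{eq:plant}, we get
\begin{multline}\label{eq:square}
\Psi(f,\pi)=\Eb\|x_0\|_{P_0}^2+\sum_{k<T}\gamma^{k+1}\tr(P_{k+1}W)\\
+\Eb\sum_{k<T}\gamma^k\big(\|u_k+L_kx_k\|_{\Lambda_k}^2+\lambda p_k\big).
\end{multline}

\begin{definition}
A scheduler is \emph{even} if $q_k=\pi_k(e_k,a_k)$, where $\pi_k(-e,a)=\pi_k(e,a)$ for all $k,e,a$.
\end{definition}

The next lemma justifies calling $f^*$ the certainty equivalence controller. It is not needed for the optimization over $\pi$.

\begin{lemma}\label{lem:ce}
Let Assumption~\ref{ass:attack} hold and let $\pi$ be even. Then, for every control law $f$, we have $\hat x_k=\Eb[x_k|\IC_k^c]$ and $\Psi(f^*,\pi)\le\Psi(f,\pi)$.
\end{lemma}
\textbf{Proof}. Fix a value $d$ of $\delta_{0:k-1}$, and let $\tau$ be the last index with $d_\tau=1$. If there is none, put $\tau=-1$ and $w_{-1}=e_0$. Reversing the signs of $w_\tau,\dots,w_{k-1}$ preserves the joint law of the primitive variables. On the event $\{\delta_{0:k-1}=d\}$, the reversal leaves $x_{0:\tau}$ and $\delta_{0:\tau}$ unchanged. By \eqref{eq:error}, evenness and induction, it negates $e_{\tau+1:k}$ and leaves $\delta_{\tau+1:k-1}$ unchanged. It thus preserves the event and the value of $\IC_k^c$, while negating $e_k$. Hence $\Eb[e_k|\IC_k^c]=0$, and so
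\begin{equation}\label{eq:orth}
\Eb\|u_k+L_kx_k\|_{\Lambda_k}^2=\Eb\|u_k+L_k\hat x_k\|_{\Lambda_k}^2+\Eb\|e_k\|_{\Sigma_k}^2 .
\end{equation}
By \eqref{eq:error}, the process $(e_k,p_k)$ does not depend on $f$. Therefore $f^*$ minimizes \eqref{eq:square}. \hfill$\blacksquare$

\begin{remark}\label{rem:scope}
In \cite{wang} the controller is written as $-L_k\Eb[x_k|\IC_k^c]$. By an appeal to symmetry, the error of the conditional mean is then taken to obey \eqref{eq:error} for all schedulers under comparison \cite[Eq.~(10)]{wang}. This holds exactly when the conditional mean equals \eqref{eq:estimator}, and it restricts the scheduler; see also \cite{etcibasi}. For every such scheduler, the controller of \cite{wang} coincides with $f^*$. Our theorems cover these schedulers, and also all others used with the same map $f^*$.
\end{remark}

\subsection{Optimal power scheduling}
Define the stage cost
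\[
g_k(e,a,q)=\lambda p(q,a)+\gamma q\|Ae\|_{\Sigma_{k+1}}^2 .
\]
For every scheduler, \eqref{eq:error} gives
\begin{multline}\label{eq:shift}
\lambda p_k+\gamma\Eb\big[\|e_{k+1}\|_{\Sigma_{k+1}}^2\big|\IC_k^p\big]\\
=g_k(e_k,a_k,q_k)+\gamma\tr(\Sigma_{k+1}W).
\end{multline}
Under $f^*$ we have $u_k+L_kx_k=L_ke_k$. So \eqref{eq:square} and \eqref{eq:shift} yield
\begin{equation}\label{eq:reduced}
\Psi(f^*,\pi)=C+\Eb\sum_{k<T}\gamma^kg_k(e_k,a_k,q_k),
\end{equation}
where $C$ does not depend on $\pi$. Every Bellman minimization below is an instance of the following lemma.

\begin{lemma}\label{lem:scalar}
For $t\in\mathbb{R}$ and $a\in\SC$, the minimum
\[
M(t,a)=\min_{q\in\QC(a)}\{\lambda p(q,a)+qt\}
\]
is attained at a unique point $\kappa(t,a)$. Both $\kappa$ and $M$ are continuous.
\end{lemma}
\textbf{Proof}. Substitute $q=2Q_f(s)$, where $0\le s\le\bar s(a):=Q_f^{-1}(\ell(a)/2)$, and put $b=\lambda(a+\sigma^2)/\alpha$. The objective becomes $bs^2+2tQ_f(s)$. Its derivative is $2b\varphi(s)(h(s)-t/b)$, where $h(s)=s/\varphi(s)$ is an increasing homeomorphism of $\mathbb{R}$. The unique minimizer is therefore
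\begin{equation}\label{eq:kappa}
\kappa(t,a)=2Q_f\Big(\min\big\{\bar s(a),\,\max\{0,h^{-1}(t/b)\}\big\}\Big).
\end{equation}
This is continuous in $(t,a)$, and hence so is $M$. \hfill$\blacksquare$

Let $V\ge0$ be a Borel function on $\mathbb{R}^n\times\SC$. Put
\[
\bar V(y)=\Eb\,V(y+w,a),
\]
where $w\sim\NC(0,W)$ and $a\sim\DC_a$ are independent, and suppose that $\bar V$ is finite everywhere. Define
\[
\TC_k^qV(e,a)=g_k(e,a,q)+\gamma q\bar V(Ae)+\gamma(1-q)\bar V(0).
\]
By \eqref{eq:error}, every scheduler satisfies
\begin{multline}\label{eq:step}
\TC_k^{q_k}V(e_k,a_k)=g_k(e_k,a_k,q_k)\\
+\gamma\Eb[V(e_{k+1},a_{k+1})|\IC_k^p].
\end{multline}
The price of losing the packet is the number
\[
\Delta_kV(e)=\gamma\big(\|Ae\|_{\Sigma_{k+1}}^2+\bar V(Ae)-\bar V(0)\big).
\]
In terms of this number, the Bellman operator is
\begin{align}
\TC_kV(e,a)&:=\min_{q\in\QC(a)}\TC_k^qV(e,a)\nonumber\\
&\phantom{:}=\gamma\bar V(0)+M(\Delta_kV(e),a),\label{eq:bellman}
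\end{align}
and the minimum is attained at $\kappa(\Delta_kV(e),a)$. The first line shows that $\TC_k$ is monotone and that $\TC_kV\ge0$. Lemma~\ref{lem:scalar} shows that $\TC_kV$ and the minimizer are Borel. If $V$ is even in $e$, then so are both of them, because $w$ is symmetric.

\begin{theorem}\label{thm:finite}
Let Assumption~\ref{ass:attack} hold and fix the controller $f^*$ with the estimator \eqref{eq:estimator}. Put $V_T=0$, $V_k=\TC_kV_{k+1}$ and $\iota_k=\gamma(\bar V_{k+1}(Ae_k)-\bar V_{k+1}(0))$. Let $\pi^*$ transmit with power $p(q_k^*,a_k)$, where
\begin{align*}
q_k^*&=\argmin_{q\in\QC(a_k)}\{g_k(e_k,a_k,q)+q\iota_k\}\\
&=\kappa(\Delta_kV_{k+1}(e_k),a_k).
\end{align*}
Then $\pi^*$ solves Problem~\ref{prob:finite}. It is even, so Lemma~\ref{lem:ce} applies to it.
\end{theorem}
\textbf{Proof}. The choice $q=1$ shows inductively that $V_k$ grows at most quadratically in $e$, uniformly in $a$. So the recursion is well defined, and each $V_k$ is even. By \eqref{eq:step}, every scheduler satisfies
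\[
V_k(e_k,a_k)\le g_k(e_k,a_k,q_k)+\gamma\Eb[V_{k+1}(e_{k+1},a_{k+1})|\IC_k^p],
\]
with equality for $\pi^*$. Iterating gives $\Eb V_0(e_0,a_0)\le\Eb\sum_{k<T}\gamma^kg_k$, again with equality for $\pi^*$. Now apply \eqref{eq:reduced}. \hfill$\blacksquare$

\begin{remark}\label{rem:finite}
This is \cite[Theorem~1]{wang}. The quantities $V_k$ and $\iota_k$ defined there are $\gamma^k$ times ours. With that normalization, the stage cost in \cite[Eq.~(12)]{wang} needs the factor $\gamma^k$ that it carries in \cite[Eq.~(14)]{wang}.
\end{remark}

\section{Infinite-horizon case}\label{sec:infinite}
The pair $(\sqrt\gamma A,\sqrt\gamma B)$ is controllable and $(\sqrt\gamma A,Q^{1/2})$ is detectable. Under these conditions the Riccati equation
\[
P=Q+\gamma A^\top PA-\gamma^2A^\top PB(R+\gamma B^\top PB)^{-1}B^\top PA
\]
has a unique solution $P\succeq0$ \cite{lancaster}. Define $\Lambda,L,\Sigma,g,\Delta,\TC^q,\TC$ as before, with $P$ in place of $P_{k+1}$ and $\Sigma$ in place of $\Sigma_{k+1}$. The controller $f^*$ is now $u_k=-L\hat x_k$.

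\begin{assumption}\label{ass:stable}
$\gamma\rho(A)^2\,\Eb_a[q_m(a)]<1$.
\end{assumption}

This follows from \cite[Assumption~2]{wang}, which is the same inequality without $\gamma$. We first extend \eqref{eq:square} to the infinite horizon, a step left implicit in \cite{wang}.

\begin{lemma}\label{lem:square}
Under Assumption~\ref{ass:attack}, every $f$ and $\pi$ satisfy the following identity in $[0,\infty]$:
\begin{multline}\label{eq:infsquare}
\hat\Psi(f,\pi)=\Eb\|x_0\|_P^2+\frac{\gamma\tr(PW)}{1-\gamma}\\
+\Eb\sum_{k\ge0}\gamma^k\big(\|u_k+Lx_k\|_\Lambda^2+\lambda p_k\big).
\end{multline}
\end{lemma}
\textbf{Proof}. Use \eqref{eq:square} with $Q_N=P$ and let $T\to\infty$. The terminal term $\gamma^T\Eb\|x_T\|_P^2$ is nonnegative, which settles the case $\hat\Psi=\infty$. Otherwise, choose $K$ with $\rho(A-KQ^{1/2})<1$ and write
\[
x_{k+1}=(A-KQ^{1/2})x_k+v_k,
\]
where $v_k=KQ^{1/2}x_k+Bu_k+w_k$. Since the cost is finite, $\gamma^{k/2}v_k\to0$ in mean square. Thus $\gamma^{k/2}x_k$ obeys a stable linear recursion with vanishing input, and the terminal term tends to zero. \hfill$\blacksquare$

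For $N\le\infty$, let $J_N(e,a,\pi)=\Eb\sum_{k<N}\gamma^kg(e_k,a_k,q_k)$, where the loop runs under $(f^*,\pi)$ from $(e_0,a_0)=(e,a)$. Define the value iterates by $U_0=0$ and $U_{N+1}=\TC U_N$. As in Theorem~\ref{thm:finite}, they are well defined and even. Since $\TC$ is monotone and $U_1\ge U_0$, they increase to an even Borel function $V^*$ with values in $[0,\infty]$.

\begin{definition}
A \emph{test pair} $(r,\Theta)$ consists of a Borel rule $r(a)\in\QC(a)$ and a matrix $\Theta\succeq0$ such that
\begin{equation}\label{eq:lyap}
\Theta=\Sigma+\gamma\bar qA^\top\Theta A,\qquad \bar q:=\Eb_a[r(a)].
\end{equation}
Its mean power is $\bar p:=\Eb_a[p(r(a),a)]<\infty$.
\end{definition}

Under Assumption~\ref{ass:stable} a test pair exists: take $r=q_m$ and $\Theta=\sum_{j\ge0}(\gamma\bar q)^j(A^j)^\top\Sigma A^j$. The next proposition is the core of the proof, and it contains \cite[Proposition~1]{wang}.

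\begin{proposition}\label{prop:mdp}
Under Assumptions~\ref{ass:attack} and~\ref{ass:stable}, the following hold.
\begin{enumerate}
\item For every test pair and every $e$,
\begin{equation}\label{eq:quad}
\Eb_a[V^*(e,a)]\le\|e\|_D^2+\beta,
\end{equation}
where $D=\Theta-\Sigma$ and $\beta=(\lambda\bar p+\gamma\tr(DW))/(1-\gamma)$.
\item The functions $V^*$ and $\bar V^*$ are finite, and $V^*=\TC V^*$.
\item $V^*(e,a)=\min_{\pi\in\Pi}J_\infty(e,a,\pi)$ for all $(e,a)$. The minimum is attained by the stationary scheduler $\pi^*$ with decision rule $q^*(e,a)=\kappa(\Delta V^*(e),a)$.
\end{enumerate}
\end{proposition}
\textbf{Proof}. 1) Since $D=\gamma\bar qA^\top\Theta A\succeq0$, the bound \eqref{eq:quad} holds for $U_0=0$. If it holds for $U_N$, then $\bar U_N(y)\le\|y\|_D^2+\tr(DW)+\beta$. Taking $q=r(a)$ in the minimum that defines $U_{N+1}$, we obtain
\begin{align*}
\Eb_a[U_{N+1}(e,a)]&\le\lambda\bar p+\gamma\bar q\|Ae\|_{\Sigma+D}^2+\gamma\tr(DW)+\gamma\beta\\
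&=\|e\|_D^2+\beta .
\end{align*}
So the bound holds for every $U_N$, and by monotone convergence for $V^*$.

2) A test pair exists, so 1) and monotone convergence give $\bar U_N(y)\uparrow\bar V^*(y)<\infty$ for every $y$. By \eqref{eq:bellman},
\[
U_{N+1}(e,a)=\gamma\bar U_N(0)+M(\Delta U_N(e),a).
\]
As $M$ is continuous, the right side tends to the finite number $\TC V^*(e,a)$.

3) Iterating \eqref{eq:step} as in Theorem~\ref{thm:finite} gives $U_N(e,a)\le J_N(e,a,\pi)$ for every $\pi$. Hence $V^*(e,a)\le J_\infty(e,a,\pi)$. For $\pi^*$, iterating \eqref{eq:step} with $V^*=\TC^{q^*}V^*$ gives
\begin{align*}
V^*(e,a)&=J_N(e,a,\pi^*)+\gamma^N\Eb V^*(e_N,a_N)\\
&\ge J_N(e,a,\pi^*).
\end{align*}
Let $N\to\infty$. \hfill$\blacksquare$

The main theorem now follows by averaging over the initial state.

\begin{theorem}\label{thm:infinite}
Let Assumptions~\ref{ass:attack} and~\ref{ass:stable} hold and fix the controller $f^*$ with the estimator \eqref{eq:estimator}. Let $\pi^*$ transmit with power $p(q^*(e_k,a_k),a_k)$, where
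\[
q^*(e,a)=\argmin_{q\in\QC(a)}\TC^qV^*(e,a)=\kappa(\Delta V^*(e),a).
\]
\begin{enumerate}
\item The scheduler $\pi^*$ solves Problem~\ref{prob:infinite}. Under $\pi^*$, we have $\hat x_k=\Eb[x_k|\IC_k^c]$, and $f^*$ minimizes $\hat\Psi(f,\pi^*)$ over all control laws $f$.
\item For every test pair $(r,\Theta)$,
\begin{multline}\label{eq:bound}
\hat\Psi(f^*,\pi^*)-\Eb\|x_0\|_P^2\\
\le\frac{\gamma\tr(PW+\Theta W)+\lambda\bar p}{1-\gamma}+\tr(\Theta X_0).
\end{multline}
\end{enumerate}
\end{theorem}
\textbf{Proof}. Put $u_k+Lx_k=Le_k$ in \eqref{eq:infsquare} and apply \eqref{eq:shift}. For every $\pi$, this gives
\begin{multline}\label{eq:total}
\hat\Psi(f^*,\pi)=\Eb\|x_0\|_P^2+\tr(\Sigma X_0)\\
+\frac{\gamma\tr(PW+\Sigma W)}{1-\gamma}+\Eb J_\infty(e_0,a_0,\pi).
\end{multline}
By Proposition~\ref{prop:mdp}, the last term is smallest at $\pi^*$, where it equals $\Eb V^*(e_0,a_0)$. Since $e_0$ and $a_0$ are independent, \eqref{eq:quad} bounds this value by $\tr(DX_0)+\beta$. Substituting into \eqref{eq:total} and using $\Sigma+D=\Theta$ gives \eqref{eq:bound}.

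Finally, $\pi^*$ is even because $V^*$ is. So Lemma~\ref{lem:ce} identifies $\hat x_k$, and the process $(e_k,p_k)$ does not depend on $f$. Applying \eqref{eq:orth} to each term of \eqref{eq:infsquare} shows that $f^*$ is optimal against $\pi^*$. \hfill$\blacksquare$

\begin{remark}\label{rem:bound}
To recover \cite[Theorem~2]{wang}, take $\QC(a)=\QC$ and $r\equiv\tilde q$, where $\tilde q$ is the constant that minimizes the right side of \eqref{eq:bound}. The condition $\Theta\succeq0$ is implicit in \cite{wang}, which represents $\Theta$ by a convergent series of positive semi-definite terms. The constant $\Eb\|x_0\|_P^2$ is dropped in \cite[Eq.~(24)]{wang}, so the quantity bounded there is the left side of \eqref{eq:bound}. If the power cap is enforced through $\ell=q_m$, a constant rule is admissible when $\tilde q\ge q_m(a_{\max})$.
\end{remark}

\section{Example}\label{sec:example}
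A scalar example shows that both the initial-state term and the sign condition on $\Theta$ are needed. Take $A=2$, $B=R=W=X_0=1$, $Q=3$ and $\gamma=1/2$. Then $P=6$, $L=3/2$ and $\Sigma=9$. Let $\sigma^2=1$ and $\alpha=p_{\max}=3$, and let $a_k$ be uniform on $[0,1]$. Then $q_m(a)<0.04$ for all $a\in\SC$, so Assumption~\ref{ass:stable} holds.

For $r\equiv q$, equation \eqref{eq:lyap} gives $\Theta=9/(1-2q)$. For $0.04\le q<1/2$, the bound \eqref{eq:bound} reads
\[
\hat\Psi(f^*,\pi^*)\le6\bar x_0^2+12+\frac{18}{1-2q}+\lambda\big(Q_f^{-1}(q/2)\big)^2 .
\]
The cost at time zero alone is at least $3\bar x_0^2$, so no valid bound can be independent of $\bar x_0$. For $q>1/2$ the Lyapunov equation still has a solution, but it is negative. The right side then tends to $-\infty$ as $q\downarrow1/2$, so such solutions must be excluded.

\section{Conclusion}\label{sec:conclusion}
We have reproved the two scheduling theorems of \cite{wang}, for the certainty equivalence controller with its linear estimator and with two formulas corrected. The infinite-horizon argument rests on the explicit minimizer \eqref{eq:kappa} and the invariant bound \eqref{eq:quad}. Together they replace the general MDP existence theorem, the verification of its hypotheses, and the computation of the error covariances. The resulting scheduler and controller are best responses to each other. Whether a simultaneous change of both can lower the cost in this model is not decided here.

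\end{document}
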